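# Query by Committee competes with every selective sampling algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund, Seung, Shamir and Tishby proved that the two-member "query by committee" filter needs few labels when the labels are noiseless, the VC dimension is finite, and the information gain of its queries is bounded from below. We give a bound for the same filter that needs none of these assumptions. For every prior and input distribution, its number of queries is bounded in terms of the resources of an arbitrary competing algorithm, and the bound is tight up to logarithmic factors. It follows that the filter learns a VC class from polylogarithmically many labels under every prior, with or without label noise, if and only if some algorithm learns the class from polylogarithmically many noiseless labels and $\tilde O(1/\epsilon)$ unlabeled examples. Under the original assumptions we reduce the number of unlabeled examples to the optimal order $1/\epsilon$.

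**Keywords:** selective sampling, query by committee, Bayesian learning, competitive analysis, label noise

## 1. Introduction

The query by committee algorithm (**QBC**) of (Seung, Opper & Sompolinsky, 1992) reads a stream of unlabeled examples and requests a label when two hypotheses drawn from the posterior disagree. It never compares two examples and never returns to one that it has discarded. How much does it lose against an algorithm that inspects all the examples and plans its questions?

The main theorem of (Freund et al., 1997) gives a sufficient condition for **QBC** to do well. Suppose that the concepts are deterministic, that their VC dimension is $d$, and that in every reachable version space the next query has expected information gain at least $g$. Then, with probability $1-\delta$, the algorithm reaches error $\epsilon$ using

$$O\Big(\frac dg\log\frac d{g\epsilon\delta}\Big)\ \text{labels and}\ \ O\Big(\frac d\delta+\frac d{g\epsilon}\log^2\frac d{g\epsilon\delta}\Big)\ \text{unlabeled examples.}\tag{1}$$

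They verify the condition for perceptrons under nearly uniform distributions. They ask which other classes **QBC** can learn, whether occasional uninformative queries can be tolerated, and what happens when labels are noisy or probabilistic.

Later work made the filter practical (Gilad-Bachrach, Navot & Tishby, 2005) and extended it to structured, noisy feedback (Tosh & Dasgupta, 2018). The rates in the latter paper still assume a lower bound on a form of information gain. General guarantees without that assumption have been proved for other query rules. Some depend on a parameter of the problem, such as the splitting index (Dasgupta, 2005; Tosh & Dasgupta, 2017; Tosh & Hsu, 2020) or the disagreement coefficient (Hanneke, 2014). Others compare a rule that searches a pool of examples with the optimal strategy. These lose a factor logarithmic in the size of the class or in the inverse of the smallest prior probability (Dasgupta, 2004; Golovin, Krause & Ray, 2010; Price & Zhou, 2023).

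We show that **QBC** itself can be compared with any strategy. Suppose that some algorithm reaches each accuracy $s$, with high confidence, by labeling $N(s)$ out of $M(s)$ random examples. Our main result says that **QBC** needs about

$$\sum_{s=1/4,\,1/8,\,\ldots,\,\epsilon}s\,M(s)\,N(s)$$

labels. In particular, as a function of $\epsilon$, it is within logarithmic factors of every algorithm that uses $\tilde O(1/\epsilon)$ unlabeled examples. The concepts may be probabilistic, and no measure of the size of the class appears. From this we obtain a necessary and sufficient condition for **QBC** to be efficient on a VC class under every prior.

The closest earlier work on passing from pools to streams is (Sabato & Hess, 2016). There, exact emulation of a general pool algorithm can require a stream exponentially long in $N$, while algorithms that maximize a utility function are emulated with a stream of length $O(MN)$. Those emulators are built from the pool algorithm. Here one fixed filter approximately matches the accuracy of all pool algorithms, at some cost in labels.

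Our proof uses the soft local times of (Popov & Teixeira, 2015) to turn filtering into a problem of priced information (Charikar et al., 2002; Blanc, Lange & Tan, 2021). Investing in a variable until its hidden price is reached is the model of (Nadimpalli, Qiao & Rubinfeld, 2025). Charging a disagreement to the variables read by a decision tree is in the spirit of (O'Donnell et al., 2005).

We assume throughout that the prior, including the noise model, is correct. Our general theorem typically yields a power of $\log(1/\epsilon)$ where (1) has a single logarithm, and we do not claim that it implies (1). We therefore also treat the assumptions of (1) directly. Under them we reach expected error $\epsilon$ with $O(\log 1/\epsilon)$ labels and $O(1/\epsilon)$ unlabeled examples, which is the goal set in Section 2 of (Freund et al., 1997).

Section 2 fixes the model, Section 3 gives two examples, and Section 4 recalls the algorithm. Section 5 contains the main theorem and its proof. Section 6 identifies problems on which **QBC** is efficient, and Section 7 shows that the main theorem is nearly tight. Section 8 summarizes.

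## 2. Preliminaries

The sample space $X$ is a Borel subset of a Euclidean space, with a distribution $\mathcal D$. A concept is a function $c:X\to[0,1]$. The target is drawn from a known prior $\mathcal P$ on a class $\mathbf C$. We assume that $\mathbf C$ is a standard Borel space, that $c(x)$ is jointly measurable, and that all algorithms are measurable.

The oracle **Sample** returns independent examples $x_1,x_2,\ldots$ from $\mathcal D$. The oracle **Label** may be called once for each example. It returns $y_i=1$ with probability $c(x_i)$ and $y_i=0$ otherwise, independently given $c$ and the examples. A *deterministic* concept has values in $\{0,1\}$. *Noise of rate* $\eta<1/2$ replaces a deterministic $c$ by $\eta+(1-2\eta)c$.

The error of a hypothesis $h$ is

$$\rho(c,h)=E_{x\sim\mathcal D}\,|c(x)-h(x)|.$$

For deterministic concepts this is the probability of a mistake. For their noisy versions it is $1-2\eta$ times that probability.

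For a distribution $\mathcal Q$ on $\mathbf C$, with $h,h'$ drawn independently from $\mathcal Q$, define

$$a_{\mathcal Q}(x)=E\,|h(x)-h'(x)|,\qquad \Phi(\mathcal Q)=\int a_{\mathcal Q}\,d\mathcal D=E\,\rho(h,h').$$

When $\mathcal Q$ is the posterior, $\Phi(\mathcal Q)$ is the expected error of the Gibbs rule, which predicts with a random hypothesis from $\mathcal Q$. Writing $F_z=\mathcal Q\{h:h(x)>z\}$, we have

$$a_{\mathcal Q}(x)=\int_0^1 2F_z(1-F_z)\,dz.\tag{2}$$

This is concave in $\mathcal Q$, and successive posteriors form a martingale. Hence $a_{\mathcal Q}(x)$ and $\Phi(\mathcal Q)$ are supermartingales as labels arrive.

We call the competitors of **QBC** *learners*. A learner sees the whole sequence $x_1,x_2,\ldots$, may know $\mathcal D$ and $\mathcal P$, and may toss coins. It requests finitely many labels, adaptively and in any order, and then outputs a hypothesis. An $(M,N)$-*learner* looks only at the first $M$ examples and requests at most $N$ labels.

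We write $\log$ for the logarithm to base two and $\mathcal H$ for the binary entropy.

## 3. Two illustrative learning problems

The first problem has no lower bound on the information gain. Let $\mathcal D$ be uniform on $[0,1]$, and let the target be the interval between two independent uniform points. With positive probability, the first $k$ queries of **QBC** are negative and leave no gap longer than $2/k$. Every point then has posterior probability $O(1/k)$ of being positive, so the next query gains only $O(\log k/k)$ bits.

There is nevertheless a good learner. It labels $x_1,\ldots,x_M$ in order until it finds a positive example. It then locates both ends of the interval among these examples by binary search, and outputs the convex hull of the positive examples. Its error exceeds $s$ with probability at most $2e^{-Ms/2}$. The first phase reaches $x_i$ with probability $\int_0^1 2(1-w)^i\,dw=2/(i+1)$. The *sum of the positions* of the examples that it labels therefore has expectation $O(M\log M)$. We shall see that this alone forces **QBC** to be efficient.

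The second problem shows why the competitor must be charged for unlabeled examples. Let $r\ge1$, $k\ge\max(3,r)$ and $\kappa=2^r$. The concepts are the pairs $(i,b)\in\{1,\ldots,k\}\times\{0,1\}^r$, with the uniform prior. There are two kinds of points.

- The *signposts* $(i,l)$, $0\le l\le r$, have probability $\mu$ each. Concept $(i,b)$ labels $(i,0)$ by 1, labels $(i,l)$ by $b_l$ for $l\ge1$, and labels the other signposts by 0.
- Each concept has a *private point*, of probability $\kappa\mu$, which it alone labels by 1.

Thus $1/\mu=k(r+1)+k\kappa^2$. A learner that has seen all the signposts identifies the target with $k+r$ labels. In contrast, for large $\kappa$, **QBC** spends most of its queries on private points. We show in Section 7 that it needs $\Omega(\kappa k/r)$ labels.

## 4. The committee filter

We use the algorithm and stopping rule of (Freund et al., 1997). Step 2 is written so as to cover probabilistic concepts. For deterministic concepts it is the usual test for disagreement.

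> **Input:** $\epsilon,\delta\in(0,1)$ and the prior $\mathcal P$.
>
> **Initialize** $\mathcal Q=\mathcal P$ and $n=0$.
>
> **Repeat** the following steps, and halt when the current run of rejections is longer than $t_n=\frac1\epsilon\ln\frac{\pi^2(n+1)^2}{3\delta}$.
>
> 1. Obtain $x$ from **Sample**, and draw $h,h'$ independently from $\mathcal Q$.
> 2. Accept $x$ with probability $|h(x)-h'(x)|$, and otherwise reject it.
> 3. If $x$ is accepted, call **Label**, update $\mathcal Q$ by Bayes' rule, and add 1 to $n$.
>
> **Output** the Gibbs rule of $\mathcal Q$.

In the analysis we let the loop run forever. We write $\mathcal P_t$ for the posterior after $t$ examples, $a_t$ and $\Phi_t$ for the corresponding quantities, and $n(t)$ for the number of queries among these examples. Given the past, example $t+1$ is accepted with probability $\Phi_t$. Therefore

$$E\,n(m)=\sum_{t<m}E\,\Phi_t\ \ge\ m\,E\,\Phi_m.\tag{3}$$

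## 5. Relating Query by Committee to an arbitrary learner

We first define the cost by which competitors are measured, and then state the bound in expectation and with high probability.

**Definition.** The *price* of a run of a learner is the sum of the indices $i$ for which it requests $y_i$. For a learner $A$, let $\gamma_A(s)$ be the probability that its error exceeds $s$. Define

$$\Psi_m(s)=\inf_A\ \big\{E\,\mathrm{price}(A)+4m\,\gamma_A(s)\big\}.$$

The expectation and the probability include the choice of the target from $\mathcal P$.

**THEOREM 1** *For every class of deterministic or probabilistic concepts, every $\mathcal P$ and $\mathcal D$, and every $m\ge1$,*

$$m\,E\,\Phi_m\ \le\ E\,n(m)\ \le\ 4\int_0^{1/2}\Psi_m(s)\,ds.$$

**THEOREM 2** *Let $K$ be a positive integer, and put*

$$n_0=48K\Big\lceil\log\frac4\delta\Big\rceil,\qquad m_0=n_0\big(\lceil t_{n_0}\rceil+1\big),\qquad J=\Big\lceil\log\frac{m_0}K\Big\rceil.$$

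*Suppose that for each $j=2,\ldots,J$ some $(M_j,N_j)$-learner has error at most $2^{-j}$ with probability at least $1-\delta2^{-J}/8$, and that*

$$\sum_{j=2}^J2^{-j}M_jN_j\le K.\tag{4}$$

*Then, with probability at least $1-\delta$:*

- **QBC** *halts after at most $m_0$ calls to* **Sample**;
- *it makes fewer than $n_0$ calls to* **Label**;
- *its final posterior has Gibbs error $\Phi\le\epsilon$.*

The algorithm needs no knowledge of $K$ or of the learners.

As an illustration, consider the intervals of Section 3. Taking $M=\lceil(2/s)\ln 2m\rceil$ gives $\Psi_m(s)=O(s^{-1}\log^2m)$ for $s\ge1/m$. A learner that asks nothing gives $\Psi_m(s)\le4m$ for all $s$. So **QBC** makes $O(\log^3m)$ queries in expectation and has expected error $O(\log^3m/m)$.

The idea of the proof is as follows. A stream algorithm cannot wait for the particular examples that a competitor wants. However, **QBC** has an equivalent description in which all the examples are present from the start, and $x_i$ carries a hidden price $u_i$ of mean $i$. The algorithm invests in every example at a rate equal to the current disagreement on it, and receives the label when the investment reaches the price.

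Now run the competitor twice, once on the target and once on a hypothesis from the posterior of **QBC**. If the two are far apart and both runs succeed, the runs must separate at an example on which the posterior is still divided. So **QBC** is investing in examples that the competitor requests. This cannot go on for long, because the total investment in these examples is at most their total price.

Three lemmas make this precise.

**LEMMA 1** *Let $h,h'$ be independent with distribution $\mathcal Q$. For every measurable $S\subseteq\mathbf C$ and every $x$,*

$$E\big[\mathbf 1_S(h)\,\mathbf 1_S(h')\,|h(x)-h'(x)|\big]\le\mathcal Q(S)\,a_{\mathcal Q}(x).$$

**Proof:** Fix $z$, and let $p=\mathcal Q(h\in S,\,h(x)>z)$ and $q=\mathcal Q(h\in S,\,h(x)\le z)$. The function $pq/(p+q)$, taken to be 0 at the origin, is nondecreasing in both arguments. Since $p\le F_z$ and $q\le1-F_z$, we get $2pq\le\mathcal Q(S)\cdot2F_z(1-F_z)$. Integrate over $z\in[0,1]$ and use (2). ∎

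Let $u_1<u_2<\cdots$ be the arrival times of a Poisson process of rate one, independent of the target, the examples, the labels and the competitor's coins. Thus $E\,u_i=i$.

Define the *investment process* $(\mathcal Q_\tau)_{\tau\ge0}$ as follows. Initially $\mathcal Q_0=\mathcal P$ and all labels are hidden. The label $y_i$ is revealed at the first time $\tau$ at which

$$\int_0^\tau a_{\mathcal Q_\sigma}(x_i)\,d\sigma=u_i,$$

and $\mathcal Q$ is then updated by Bayes' rule. By construction,

$$\int_0^\infty\mathbf 1\{y_i\text{ is hidden at time }\tau\}\;a_{\mathcal Q_\tau}(x_i)\,d\tau\le u_i.\tag{5}$$

**LEMMA 2** *Jointly with the target, $(\mathcal Q_\tau)$ has the same law as the posterior of* **QBC** *on a stream whose examples arrive at the times of an independent Poisson process of rate one.*

**Proof:** The points $(x_i,u_i)$ form a Poisson process on $X\times(0,\infty)$ with intensity $\mathcal D\times du$. We use the following fact (Popov & Teixeira, 2015, Section 4). Let $a\ge0$ have integral $\Phi\in(0,\infty)$ with respect to $\mathcal D$. Then $\sigma=\min_i u_i/a(x_i)$ is almost surely attained at a unique index $I$, and the following three objects are independent:

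- the time $\sigma$, which is exponential with rate $\Phi$;
- the point $x_I$, which has density $a/\Phi$ with respect to $\mathcal D$;
- the points $(x_i,u_i-\sigma a(x_i))$, $i\ne I$, which form a Poisson process with the original intensity.

Take $a=a_{\mathcal P}$. By Poisson thinning, the first two objects have the law of the time and the location of the first query of **QBC**. In both processes the label is then 1 with probability $c(x_I)$. The third object lets us repeat the argument with the new posterior. If $\Phi$ becomes zero, neither process changes again. ∎

**LEMMA 3** *Let $h_\tau$ be drawn from $\mathcal Q_\tau$. For every learner $A$ and all $s,T>0$,*

$$\int_0^T\Pr\big(\rho(c,h_\tau)>2s\big)\,d\tau\ \le\ E\,\mathrm{price}(A)+2T\gamma_A(s).$$

**Proof:** Write $y_i=\mathbf 1\{\xi_i\le c(x_i)\}$, where the $\xi_i$ are independent and uniform on $(0,1)$. Run $A$ on the examples and labels of the investment process, and let $R_i$ be the event that it requests $y_i$. This run does not depend on $(u_i)$.

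Fix $\tau$. Let $\mathcal F$ be generated by all the pairs $(x_i,u_i)$, the coins of $A$, and the labels revealed by time $\tau$. Given the pairs, each decision to reveal a label is determined by the labels revealed before it. Hence, given $\mathcal F$, the target has distribution $\mathcal Q_\tau$, and the $\xi_i$ of the hidden labels are uniform and independent of the target and of each other. Let $h=h_\tau$ be conditionally independent of all of these.

For each concept $f$ define a label sequence $y^f$ by

$$y^f_i=\begin{cases}y_i&\text{if }y_i\text{ has been revealed,}\\ \mathbf 1\{\xi_i\le f(x_i)\}&\text{otherwise.}\end{cases}$$

Then $y^c=y$. Given $\mathcal F$, the pair $(h,y^h)$ has the same law as $(c,y^c)$. So the output of $A$ on $y^h$ is farther than $s$ from $h$ with probability $\gamma_A(s)$, just as its output on $y^c$ is from $c$. By the triangle inequality,

$$\Pr(\rho(c,h)>2s)\le2\gamma_A(s)+\Pr(\text{the outputs on }y^c\text{ and }y^h\text{ differ}).\tag{6}$$

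If the outputs differ, consider the first request that receives different answers in the two runs. It concerns an index $i$ that both runs request, whose label is hidden, and for which $y_i^c\ne y_i^h$.

Let $S_i$ be the set of concepts $f$ for which the run on $y^f$ requests index $i$. A learner decides to request a label before seeing it, so $S_i$ is determined by $\mathcal F$ and $(\xi_j)_{j\ne i}$. Condition on these, and suppose that $y_i$ is hidden. The probability that both runs request $i$ and receive different answers is

$$E\big[\mathbf 1_{S_i}(c)\,\mathbf 1_{S_i}(h)\,|c(x_i)-h(x_i)|\big]\le\mathcal Q_\tau(S_i)\,a_{\mathcal Q_\tau}(x_i),$$

by Lemma 1. Here $\mathcal Q_\tau(S_i)$ is the conditional probability of $R_i$. The last term of (6) is therefore at most

$$\sum_iE\big[\mathbf 1_{R_i}\,\mathbf 1\{y_i\text{ is hidden at time }\tau\}\,a_{\mathcal Q_\tau}(x_i)\big].$$

By (5), the integral of this sum over $\tau$ is at most

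$$\sum_iE[\mathbf 1_{R_i}u_i]=\sum_i i\,\Pr(R_i)=E\,\mathrm{price}(A).\qquad∎$$

**Proof of Theorem 1:** The first inequality is (3). For the second, let $Z$ be a Poisson variable of mean $2m$, independent of the run. In continuous time, queries occur at rate $\Phi(\mathcal Q_\tau)$. By Lemmas 2 and 3, with the learner chosen separately for each $s$,

$$E\,n(Z)=\int_0^{2m}E\,\rho(c,h_\tau)\,d\tau=2\int_0^{1/2}\!\!\int_0^{2m}\Pr(\rho(c,h_\tau)>2s)\,d\tau\,ds\le2\int_0^{1/2}\Psi_m(s)\,ds.$$

Chebyshev's inequality gives $\Pr(Z<m)\le2m/(m+1)^2\le1/2$. Hence $E\,n(m)\le2E\,n(Z)$. ∎

**Proof of Theorem 2:** Let $\gamma_j(c)$ be the probability that the $j$th learner has error above $2^{-j}$ when the target is $c$. Put $f(c)=\sum_{j=2}^J2^{-j}\gamma_j(c)$. Call a distribution $\mathcal Q$ *good* if $E_{\mathcal Q}f\le K/(4m_0)$. We check four conditions.

1. *All the posteriors are good, except with probability $\delta/4$.* The sequence $E_{\mathcal P_t}f$ is a nonnegative martingale. Its initial value is at most $\delta2^{-J}/16\le\delta K/(16m_0)$. The maximal inequality gives the claim.

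2. *We have $n(m_0)<n_0$, except with a further probability $\delta/4$.* Apply Theorem 1 to a good prior $\mathcal Q$. Use the $j$th learner for $2^{-j}\le s<2^{-j+1}$, and the bound $\Psi_{m_0}\le4m_0$ for $s<2^{-J}$. This gives
$$E\,n(m_0)\le4\big(K+4m_0E_{\mathcal Q}f+4m_02^{-J}\big)\le24K.$$
After any query, the rest of the run is a run of **QBC** whose prior is the current posterior. So from a good posterior, $48K$ further queries occur within $m_0$ examples with probability at most $1/2$. Divide the first $n_0$ queries into $\lceil\log(4/\delta)\rceil$ blocks of this size. The probability that every block starts at a good posterior and ends by example $m_0$ is at most $\delta/4$.

3. *If $n(m_0)<n_0$, the algorithm halts by example $m_0$.* There are more than $n_0\lceil t_{n_0}\rceil$ rejections, and they form at most $n_0$ runs. Some run is therefore longer than $t_{n_0}$, and $t_n$ increases with $n$.

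4. *The algorithm halts with $\Phi>\epsilon$ with probability at most $\delta/2$.* This is the argument of Lemma 2 in (Freund et al., 1997). If $\Phi>\epsilon$ after $n$ queries, halting before the next query has probability at most $(1-\epsilon)^{t_n}\le3\delta/(\pi^2(n+1)^2)$. These bounds sum to $\delta/2$.

The exceptional probabilities add up to $\delta$. ∎

## 6. Learning problems on which QBC is efficient

Theorem 2 turns a guarantee for any algorithm into a guarantee for **QBC**. Section 6.1 uses this to characterize the classes on which **QBC** is efficient. Section 6.2 returns to the assumption of large information gain. Two technical lemmas are proved in Appendix A.

### 6.1. Classes that some algorithm learns

**COROLLARY 1** *Fix $\alpha,b\ge0$, and let $\kappa,\nu\ge1$. Suppose that for all $s,\gamma\in(0,1/2)$ some $(M,N)$-learner has error at most $s$ with probability at least $1-\gamma$, where*

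$$M\le\kappa s^{-1}\log^b\frac1{s\gamma},\qquad N\le\nu s^{-\alpha}\log^b\frac1{s\gamma}.$$

*Then, with probability at least $1-\delta$,* **QBC** *halts with $\Phi\le\epsilon$ after $\tilde O(\kappa\nu\epsilon^{-\alpha})$ queries and $\tilde O(\kappa\nu\epsilon^{-1-\alpha})$ examples. Here $\tilde O$ hides a power of $\log(2\kappa\nu/\epsilon\delta)$ that depends only on $\alpha$ and $b$.*

**Proof:** In Theorem 2 we have $2^J\le2m_0/K=O(\epsilon^{-1}\log^2(2K/\delta))$. The sum in (4) is at most $\kappa\nu J2^{\alpha J}(2J+\log(8/\delta))^{2b}$. Up to a constant, this is at most $\kappa\nu\epsilon^{-\alpha}$ times a fixed power of $\log(2K/\epsilon\delta)$. So (4) holds for some $K=\tilde O(\kappa\nu\epsilon^{-\alpha})$. ∎

For $\alpha=0$ there is a converse. Fix $\mathcal D$ and a class $\mathbf C$ of deterministic concepts.

**Definition.** The class is *efficiently learnable* if for every $\epsilon$ there is an $(M,N)$-learner, with $N$ and $\epsilon M$ bounded by a polynomial in $\log(1/\epsilon)$, that has error at most $\epsilon$ with probability at least $2/3$ for every target. We say that **QBC** is *efficient* if there is a polynomial $p$ such that, for every prior and all $\epsilon,\delta$, with probability at least $1-\delta$ it halts with $\Phi\le\epsilon$ after at most $p(\log(1/\epsilon\delta))$ queries.

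Efficiency here refers to labels and examples, not to computation. A halting run with $n$ queries reads at most $(n+1)(t_n+2)$ examples, so an efficient **QBC** also uses $\tilde O(1/\epsilon)$ examples.

**THEOREM 3** *Let $\mathbf C$ have finite VC dimension, and let $0\le\eta<1/2$. The following are equivalent.*

*(a) $\mathbf C$ is efficiently learnable without noise.*

*(b)* **QBC** *is efficient without noise.*

*(c) $\mathbf C$ is efficiently learnable under noise of rate $\eta$.*

*(d)* **QBC** *is efficient under noise of rate $\eta$.*

The passage from priors to individual targets uses the minimax principle of (Yao, 1977), in the following form.

**LEMMA 4** *Let $\mathbf C$ have finite VC dimension, and fix the noise rate. Suppose that for every finitely supported prior some $(M,N)$-learner has error at most $\epsilon$ with probability at least $3/4$. Then a single $(M,N)$-learner has error at most $2\epsilon$ with probability at least $2/3$ for every target.*

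**Proof of Theorem 3:** *(a) implies (b), and (c) implies (d).* We raise the confidence by the median device of (Nemirovski & Yudin, 1983). Run $O(\log1/\gamma)$ copies of the learner, with accuracy $s/3$, on disjoint blocks of examples. With probability at least $1-\gamma$, more than half succeed. In that case some output is within $2s/3$ of more than half of the outputs, and any such output is within $s$ of the target. Corollary 1 now applies with $\alpha=0$, with constants that do not depend on the prior.

*(b) implies (c).* Fix a finitely supported prior, and let $n\ge1$ be the query bound in (b) for $\epsilon$ and $\delta=1/20$. Consider the noiseless filter, stopped as soon as $\Phi\le\epsilon$ or $n$ queries have been made, and let it output a sample from its posterior. It stops with $\Phi\le\epsilon$ with probability at least $19/20$. By Markov's inequality, its error exceeds $20\epsilon$ with probability at most $1/10$.

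We simulate this procedure from noisy labels. Its next query has the distribution $\mathcal D'$ with density $a_{\mathcal Q}/\Phi(\mathcal Q)$. A draw from $\mathcal D'$ by rejection costs at most $1/\epsilon$ examples in expectation. Under $\mathcal D'$, a deterministic concept $f$ disagrees with the noisy label with probability $\eta+(1-2\eta)\mathcal D'(f\ne c)$.

Label $k$ draws from $\mathcal D'$, and let $f$ minimize the empirical error over the support of the prior. By uniform convergence (Vapnik & Chervonenkis, 1971), a value of $k$ polynomial in the VC dimension, $n$ and $1/(1-2\eta)$ makes all empirical errors accurate to within $(1-2\eta)/(80n)$, with probability at least $1-1/(40n)$. In that case $\mathcal D'(f\ne c)\le1/(40n)$. Draw one more $x$ from $\mathcal D'$ and give the simulated filter the label $f(x)$. This label is wrong with probability at most $1/(20n)$.

The simulation thus departs from the noiseless run with probability at most $1/20$. It needs more than $20n(k+1)/\epsilon$ examples with probability at most $1/20$, and we abort it in that case. We obtain a learner with at most $nk$ labels whose error exceeds $20\epsilon$ with probability at most $1/5$. Lemma 4 gives (c).

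*(d) implies (a).* Run **QBC** with $\delta=1/8$, abort it if it is about to exceed its query bound, and output a sample from its posterior. The error exceeds $8\epsilon$ with probability at most $1/4$, so Lemma 4 gives (c). A learner with noiseless labels can add the noise itself and round the resulting hypothesis to $\{0,1\}$. Rounding multiplies the error by at most $2/(1-2\eta)$. ∎

Condition (a) is known in many cases. For example, it holds for every VC class whose disagreement coefficient is polylogarithmic in $1/\epsilon$, uniformly over targets (see Hanneke, 2014). In all such cases **QBC** is efficient for every prior and every noise rate below $1/2$.

### 6.2. Problems with large information gain

In this subsection the concepts are deterministic and have VC dimension $1\le d<\infty$. Let $F_t(x)$ be the posterior probability that $c(x)=1$, so that $a_t=2F_t(1-F_t)$. The assumption of (Freund et al., 1997) gives, almost surely and for all $t$,

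$$\int a_t\,\mathcal H(F_t)\,d\mathcal D\ \ge\ g\,\Phi_t.\tag{7}$$

**THEOREM 4** *Assume (7), and let $B=26000\,d/g^2$. For all $m\ge1$,*

$$E\,\Phi_m\le\frac{2B}m,\qquad E\,n(m)\le\frac dg\log\Big(e\big(1+\frac md\big)\Big).$$

*In particular, $O(d/(g^2\epsilon))$ examples give expected error at most $\epsilon$, with $O((d/g)\log(2/g\epsilon))$ queries in expectation.*

The bound on the queries is the entropy argument of (Haussler, Kearns & Schapire, 1994) and (Freund et al., 1997). The new part is the bound on the error, which has no logarithmic factor, at the cost of a second factor $1/g$. We obtain it by applying the entropy argument only on the region where the posterior is most divided.

**LEMMA 5** *For every prior on $\mathbf C$, every $R\subseteq X$ of probability $\mu$, and every integer $T\ge1$,*

$$\sum_{t<T}E\int_Ra_t\,\mathcal H(F_t)\,d\mathcal D\le d\log\Big(e\big(1+\frac{T\mu}d\big)\Big),\tag{8}$$

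$$E\int_Ra_T\,d\mathcal D\le\sqrt{32\,d\mu/T}.\tag{9}$$

**Proof of Theorem 4:** The bound on $E\,n(m)$ follows from (3), (7), and (8) with $R=X$.

For the error, we may assume $\Phi_0>0$. Let $\beta(q)=\Phi_0^{-1}\int_{\{a_0\ge q\}}a_0\,d\mathcal D$. With $p=\min(F_0,1-F_0)\le a_0$, we have

$$\mathcal H(F_0)\le p\log(e/p)\le3p^{3/4}\le3a_0^{3/4}.$$

So (7) gives

$$g\le\frac94\int_0^1q^{-1/4}\beta(q)\,dq.$$

If $\beta(q)<g/(10\sqrt q)$ for all $q$, the right side is at most $0.9g$, which is impossible. Hence there is a $q$ for which $\beta=\beta(q)$ satisfies $q\beta^2\ge g^2/100$.

The region $R=\{a_0\ge q\}$ has probability at most $\beta\Phi_0/q$. Put

$$T=\Big\lceil\frac{128\,d}{q\beta\Phi_0}\Big\rceil\le\frac{129\,d\beta}{q\beta^2\Phi_0}\le\frac{B\beta}{2\Phi_0}.\tag{10}$$

By (9), the region $R$ contributes at most $\beta\Phi_0/2$ to $E\,\Phi_T$. Its complement contributes at most $(1-\beta)\Phi_0$, because $a_t(x)$ is a supermartingale. Thus $E\,\Phi_T\le(1-\beta/2)\Phi_0$.

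We now prove by induction on $m$, simultaneously for all priors satisfying (7), that

$$E\,\Phi_m\le\frac{2\Phi_0}{1+m\Phi_0/B}.\tag{11}$$

If $m\Phi_0\le B$, this follows from $E\,\Phi_m\le\Phi_0$. Otherwise $T<m$, by (10). Almost every posterior $\mathcal P_T$ again satisfies (7), and the right side of (11) is concave and increasing in $\Phi_0$. The induction hypothesis and Jensen's inequality give

$$E\,\Phi_m\le2\Big(\frac{1+\beta/2}{\Phi_0}+\frac{m-T}B\Big)^{-1}\le2\Big(\frac1{\Phi_0}+\frac mB\Big)^{-1},$$

where the last step is (10). This proves (11), whose right side is at most $2B/m$. ∎

The order $d/m$ is optimal. Take $d$ equally likely copies of $[0,1]$, each with uniform examples and an independent uniform threshold. The version spaces are boxes, so (7) holds with an absolute constant $g$. After $k$ random labeled examples in one copy, the expected Gibbs error on that copy is $2/(3(k+2))$. By Jensen's inequality, the expected Gibbs error is at least $2d/(3(m+2d))$, even when all $m$ labels are given.

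Theorem 4 also bounds the time taken by the stopping rule. Fix $n$, and put $\ell=\lfloor t_n\rfloor+1$. Whatever the past, a block of $\lceil4B\ell\rceil+\ell$ examples ends with $\ell$ rejections with probability at least $1/2$. So, with probability at least $1-\delta$, **QBC** halts or exceeds $n$ queries within

$$O\Big(\frac d{g^2\epsilon}\,\log\frac{n+2}\delta\,\log\frac2\delta\Big)$$

examples. Taking $n$ to be the label bound in (1), the factor $\log^2(1/\epsilon)$ in (1) becomes $\log\log(1/\epsilon)$, and the dependence on $1/\delta$ becomes polylogarithmic.

## 7. The cost of the competitor's unlabeled examples

At accuracy $s$, our bound exceeds the competitor's number of labels by the factor $sM$. The second problem of Section 3 shows that this loss is real.

**THEOREM 5** *On the signpost problem, let $m=\lfloor k/(16\mu(r+2))\rfloor$. The expected number of queries that* **QBC** *makes among the first $m$ examples, before $\Phi$ first falls below $\kappa\mu$, is $\Omega(\kappa k/r)$. The upper bound of Theorem 1 on $E\,n(m)$ is $O(\kappa k\log(\kappa k))$.*

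**Proof:** We have $F_0\le1/k$ on signposts and $F_0=1/(k\kappa)$ on private points. Hence $\int F_0^2\,d\mathcal D\le\mu(r+2)/k$.

Consider a fictitious run in which every query is answered by 0, and freeze it when the prior mass of its version space falls below $1/2$. Until then, $x$ is accepted with probability at most $4F_0(x)$, and a query at $x$ removes prior mass at most $F_0(x)$. The expected mass removed during $m$ examples is therefore at most $4m\mu(r+2)/k\le1/4$.

With probability at least $1/2$, at least half of the mass survives. The target is independent of the fictitious run, so it then survives with probability at least $1/2$. In that case the real run coincides with the fictitious one. Each of its version spaces contains at least two concepts, which are equally likely and at mutual distance at least $2\kappa\mu$. So with probability at least $1/4$ we have $\Phi_t\ge\kappa\mu$ for all $t\le m$. The expected number of queries in the statement is thus at least $m\kappa\mu/4=\Omega(\kappa k/r)$.

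For the upper bound, any two concepts are within distance $4\kappa\mu$, so $\Psi_m(s)=0$ for $s\ge4\kappa\mu$. With probability at least $1-1/m$, every signpost appears among the first $M=\lceil\mu^{-1}\ln(k(r+1)m)\rceil$ examples. So $\Psi_m(s)\le M(k+r)+4$ for all $s$. Integrating over $s\le4\kappa\mu$ gives the claim. ∎

Theorem 1 is thus tight to within $O(\log^2(\kappa k))$ on this family, in which $k$ sets the competitor's labels and $\kappa$ sets its surplus of unlabeled examples.

## 8. Summary

We have bounded the number of queries of **QBC** by the price paid by an arbitrary learner, with no assumption on information gain, dimension or determinism. For VC classes, this makes the efficiency of **QBC** under all priors equivalent to the existence of any efficient learner, and shows that random label noise does not change the answer. Under a fixed lower bound on the information gain, the error of **QBC** decreases at the optimal rate in the number of unlabeled examples.

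Several questions remain. We do not determine the correct power of $1/g$ in Theorem 4, nor the smallest power of the logarithm in Corollary 1. Lemma 3 relies on the exchangeability of the target and a posterior sample, so it does not cover the agnostic setting. Finally, one may ask whether larger committees can reduce the loss exhibited in Section 7.

## Appendix A

### Proofs of Lemmas 4 and 5

**Proof of Lemma 4:** A class of finite VC dimension is totally bounded under $\rho$ (Dudley, 1978), and so is its noisy version. Let $\mathbf C'$ be a finite subset such that every concept is within $\min(\epsilon,1/(24M))$ of a member of $\mathbf C'$.

Each $(M,N)$-learner has a vector of failure probabilities indexed by $\mathbf C'$. These vectors form a convex set, since learners can be mixed. By the minimax theorem, the infimum of the largest coordinate over this set is at most $1/4$. So some learner fails with probability at most $7/24$ on each member of $\mathbf C'$.

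For any target $c$, let $c'\in\mathbf C'$ be nearest to it. The labels of $M$ examples under $c$ and $c'$ can be coupled to agree except with probability $M\rho(c,c')\le1/24$. The error on $c$ therefore exceeds $2\epsilon$ with probability at most $1/3$. ∎

**Proof of Lemma 5:** Implement the acceptance of $x_t$ by comparing $a_{t-1}(x_t)$ with an independent uniform variable. Let $Z$ consist of the first $T$ examples and these variables, so that $Z$ is independent of the target. Let $O_t$ be the outcome of step $t$, which is a label or a rejection. Let $Y$ list the labels, queried or not, of those among the first $T$ examples that lie in $R$.

If there are $k$ such examples, then $Y$ takes at most $\sum_{i\le d}\binom ki\le(e(1+k/d))^d$ values (Sauer, 1972). Since $E\,k=T\mu$, Jensen's inequality bounds the conditional entropy $H(Y\mid Z)$ by the right side of (8). By the chain rule,

$$H(Y\mid Z)\ge\sum_{t=1}^TI(Y;O_t\mid Z,O_1,\ldots,O_{t-1}).$$

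The conditioning in the $t$th term determines whether $x_t$ is accepted and lies in $R$. When both hold, $O_t$ is a coordinate of $Y$ and has conditional entropy $\mathcal H(F_{t-1}(x_t))$. So that term is at least $E\int_Ra_{t-1}\mathcal H(F_{t-1})\,d\mathcal D$. This proves (8).

For (9), write $E\int_Ra_T\,d\mathcal D=\mu v$. We may assume $\mu>0$ and $0<v\le1/2$. Put $\Lambda=\log(4/v)\ge3$. For $t<T$, the supermartingale property gives $E\int_Ra_t\,d\mathcal D\ge\mu v$. At least half of $\mu v$ comes from points where $a_t\ge v/2$. At these points $\min(F_t,1-F_t)\ge v/4$, so $\mathcal H(F_t)\ge v\Lambda/4$. With $w=T\mu v^2/d$, inequality (8) gives

$$w\Lambda\le8\log\big(e(1+w/v^2)\big).$$

If $w\ge32$, the right side is at most $8(\log w+2\Lambda)$. This would imply $w\le16+\frac83\log w$, which is false for $w\ge32$. Hence $w<32$, and (9) follows. ∎
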